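\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{co}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{A\arabic{ass}}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{il}[thm]{Illustration}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\vv}{\mathrm v}
\newcommand{\hth}{\widehat\theta}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\title{Data-driven quadratic functional estimation under multiplicative
measurement error with two or fewer moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

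\begin{document}
\maketitle

\begin{abstract}
A positive random variable $X$ is observed through $Y=XU$, where $U$ is an
independent error with known density. We estimate a weighted squared norm of the
Mellin transform of the density of $X$ along a line with real part $c$. The
available oracle inequality requires eight moments of $Y^{c-1}$ and loses a power
of the sample size for rough densities. We give a fully data-driven choice of the
spectral cut-off that requires two moments and has no such loss, for any weight and
any decay of the Mellin transform of the error. With only $q\in(1,2)$ moments the
rates change. For norms of the density and its derivatives we construct an
estimator that adapts to the smoothness, and its rate has a second elbow, in $q$.
For a family of errors that includes the uniform and Pareto laws, lower bounds show
that the first procedure has the optimal adaptive rate and that the second is
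minimax up to logarithmic factors.
\end{abstract}
{\footnotesize\emph{Keywords:} Data-driven estimation, Heavy tails, Mellin transform,
Minimax lower bound, Multiplicative measurement errors, Quadratic functional.}

\section{Introduction}

Let $X$ and $U$ be independent random variables with values in $\R_+=(0,\infty)$.
The density $f$ of $X$ is unknown and the density $\varphi$ of $U$ is known. The
data are $n$ independent copies of $Y=XU$, which has the density
\[
 g(y)=(f*\varphi)(y)=\int_{\R_+}f(x)\varphi(y/x)x^{-1}dx .
\]
Without knowing how smooth $f$ is, we want to estimate a weighted squared norm
$\theta$ of its Mellin transform along the line with real part $c$. Suitable weights
give squared norms of $f$, of its derivatives and of its survival function.

For direct observations, Bickel and Ritov (1988) found that quadratic functionals
can be estimated at the parametric rate above a critical smoothness, and only more
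slowly below it. Efromovich and Low (1996) showed in a Gaussian model that
adaptation below this elbow costs a logarithmic factor. Adaptive estimators were
constructed by Laurent and Massart (2000) and Cai and Low (2006) for Gaussian
sequences, and by Laurent (2005) and Gin\'e and Nickl (2008) for densities. Minimax
rates under additive errors are due to Butucea (2007) on the line and to
Schluttenhofer and Johannes (2020) on the circle.

Uniform multiplicative errors give the multiplicative censoring model of Vardi
(1989). For general errors, Mellin transform methods were developed by Belomestny
and Goldenshluger (2020) and Brenner Miguel et al.\ (2021). More recently, Johannes
and Neubert (2025) treated goodness-of-fit testing under a fourth moment of
$Y^{c-1}$, and Johannes and Siebel (2026) treated linear functionals with an unknown
error law. The work closest to ours is Neubert, Comte and Johannes (2024), cited
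below as NCJ. They introduce a spectral cut-off estimator $\hth_k$ of $\theta$ and
bound its risk when $Y^{c-1}$ has a second moment. Their main result, Theorem 4.7,
is an oracle inequality for a Goldenshluger--Lepski choice of $k$. It needs an
eighth moment, and its penalty contains a factor that grows polynomially in $n$ when
$f$ is rough. They leave lower bounds open.

We improve this theorem in three ways. First, Theorem~\ref{thm:main} gives an
oracle inequality for the same family $\hth_k$ under the second moment alone. The
polynomial factor disappears, the logarithmic factor is reduced, and no bound on the
second moment has to be known. Second, Theorem~\ref{thm:heavy} treats every moment
order $q\in(1,2)$, for the density and its derivatives. It covers $\int f^2$ under
multiplicative censoring, where the second moment is infinite for every $f$. Third,
Theorem~\ref{thm:lower} gives lower bounds for errors whose Mellin transform is the
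reciprocal of a polynomial. They match the first result including the logarithm,
and the second up to logarithms. In particular, below the elbow, two is the smallest
moment order at which the classical exponent can be attained.

Section~\ref{sec:meth} fixes the notation. Section~\ref{sec:dd} presents the
selection rule, its oracle inequality and the resulting rates.
Section~\ref{sec:heavy} deals with infinite variance and Section~\ref{sec:low} with
lower bounds. The longer proofs are in the appendix.

\section{Methodology}\label{sec:meth}

This section recalls the setting of NCJ and collects the quantities that enter the
risk bounds.

\paragraph{The model}
We observe $Y_i=X_iU_i$, $i=1,\dots,n$, with $n\ge2$. Fix $c\in\R$ and put
$\gamma:=c-1$. For a random variable $Z$ let $\|Z\|_d:=(\E|Z|^d)^{1/d}$. The letter
$\C$ denotes numerical constants. The symbols $\lesssim$, $\gtrsim$ and $\asymp$
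hide constants that may depend on $c$, $\varphi$, the weight and the parameters of
the function class, but not on $n$ or on the member $f$ of the class.

\paragraph{The Mellin transform}
Let $\M_c[f](t):=\E X^{\gamma+2\pi it}$, so that $\M_c[g]=\M_c[f]\M_c[\varphi]$. With
$\widehat u(t):=\int u(z)e^{2\pi itz}dz$ we have
\[
 \M_c[f]=\widehat F,\qquad F(z):=e^{cz}f(e^z).
\]
We write $\langle t\rangle:=(1+t^2)^{1/2}$,
$\|u\|_{H^s}^2:=\int\langle t\rangle^{2s}|\widehat u(t)|^2dt$ and
$e_\gamma(z):=e^{\gamma z}$.

\paragraph{Estimation problem}
For a measurable symmetric weight $w\ge0$ and a symmetric Borel set $B\subset\R$ put
\[
 \theta_B=\theta_B(f):=\int_B|\M_c[f](t)|^2w^2(t)\,dt .
\]
The target is $\theta:=\theta_\R$, and we abbreviate $\theta_k:=\theta_{[-k,k]}$.

\begin{il}\label{il:w}
The weight $w=1$ gives $\theta=\int f^2(x)x^{2c-1}dx$. More generally,
$w^2(t)=\prod_{j=0}^{a-1}((c+j)^2+4\pi^2t^2)$ gives
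$\int|f^{(a)}(x)|^2x^{2(c+a)-1}dx$. For $c>1$, the weight
$w^2(t)=(\gamma^2+4\pi^2t^2)^{-1}$ gives $\int\P(X>x)^2x^{2c-3}dx$.
\end{il}

\paragraph{Estimation strategy}
Put $m:=w^2/|\M_c[\varphi]|^2$ and define
\[
 h_B(x,y):=\int_Bx^{\gamma+2\pi it}y^{\gamma-2\pi it}m(t)\,dt,\qquad
 \hth_B:=\frac1{n(n-1)}\sum_{i\ne l}h_B(Y_i,Y_l).
\]
The kernel $h_B$ is real and symmetric. Unbounded sets $B$ will occur only when
$m\1_B$ is square integrable, and the integral is then an $L^2$ Fourier transform in
$\log(x/y)$. The estimator of NCJ is $\hth_k:=\hth_{[-k,k]}$. The following
conditions are part of their basic assumption for a deterministic cut-off.

\begin{ass}\label{A1}
The weight $w^2$ is locally integrable, $\theta<\infty$, and $\M_c[\varphi]$ has no
zeros. Moreover $\E X^{2\gamma}<\infty$ and
$K_\varphi:=\E U^{2\gamma}\vee\operatorname{ess\,sup}_xx^{2c-1}\varphi(x)<\infty$.
\end{ass}

Let $u_\varphi>0$ be a median of $U^{2\gamma}$ and set
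\[
 C_\varphi:=2K_\varphi/u_\varphi,\qquad \sigma_f:=K_\varphi\E X^{2\gamma},\qquad
 \vv:=1+C_\varphi\E Y^{2\gamma}.
\]
Markov's inequality gives $u_\varphi\le2\E U^{2\gamma}$, hence $\sigma_f\le\vv$. Both
$\E Y^{2\gamma}$ and $y^{2c-1}g(y)$ are at most $\sigma_f$. By Plancherel's identity,
the second of these bounds implies
\begin{equation}\label{eq:planch}
 \E\Big|\int Y^{\gamma+2\pi it}H(t)\,dt\Big|^2\le\sigma_f\int|H(t)|^2dt,
 \qquad H\in L^2(\R).
\end{equation}
As in NCJ, define
\[
 \Delta(k):=\int_{-k}^km^2,\qquad \Delta^\infty(k):=\|m\1_{[-k,k]}\|_\infty^2,\qquad
 \Lambda(k):=\int_{-k}^k|\M_c[f]|^2w^2m .
\]
Hoeffding's variance formula and \eqref{eq:planch} give their Proposition 3.2 in the
form
\begin{equation}\label{eq:fixed}
 \E|\hth_k-\theta|^2\le(\theta-\theta_k)^2+4\vv^2\frac{\Delta(k)}{n^2}
 +4\vv\frac{\Lambda(k)}n .
\end{equation}
Finally, $\int|\M_c[\varphi]|^2=\int\varphi^2(x)x^{2c-1}dx\le K_\varphi$. Therefore
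\begin{equation}\label{eq:k0}
 k_\circ:=\inf\Big\{k\ge0:\ \E X^{2\gamma}\int_{|t|>k}|\M_c[\varphi](t)|^2dt\le1\Big\}
\end{equation}
is finite. It does not depend on $n$ and appears only in the analysis.

\section{Data-driven estimation}\label{sec:dd}

In the spirit of Lepski (1990), we test successive frequency bands for signal and
cut off after the last significant one. Under Assumption~\ref{A1} the statistics
$\hth_B$ need not concentrate exponentially, so the tests use other statistics.

\subsection{Selection rule}

For $j\ge1$ let $\pi_j:=2^j/\sqrt n$ and
\begin{equation}\label{eq:kj}
 k_j:=\sup\{k\ge0:\ j\Delta(k)\vee j^2\Delta^\infty(k)\le n^2\pi_j^2\}\in[0,\infty].
\end{equation}
The sequence $(k_j)$ is nondecreasing, and by left continuity the inequality in
\eqref{eq:kj} also holds at $k=k_j$. For $j\ge2$ the $j$th band is
$B_j:=\{t:k_{j-1}<|t|\le k_j\}$.

For a real $d\times d$ matrix $H$ consider the monic polynomial
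\[
 Q_H(z):=\frac1{d!}\sum_{\sigma}\prod_{\alpha=1}^d(z-H_{\alpha\sigma(\alpha)}),
\]
where $\sigma$ runs over all permutations. Let $\operatorname{mr}(H)$ be the
$\lceil d/2\rceil$th smallest of the real parts of its $d$ roots.

Fix $j\ge2$ with $96j\le n$, and put $d:=4j$, $N:=12d$ and
$b:=\lfloor n/(2N)\rfloor\ge n/(192j)$. Partition $\{1,\dots,n\}$ into $N$ groups such
that group $\alpha$ contains two disjoint blocks $I_\alpha,I'_\alpha$ of size $b$. Set
\[
 H_{\alpha\alpha'}:=\frac1{b^2}\sum_{i\in I_\alpha}\sum_{l\in I'_{\alpha'}}h_{B_j}(Y_i,Y_l),
 \qquad W_\alpha:=\frac1{2b}\sum_{i\in I_\alpha\cup I'_\alpha}Y_i^{2\gamma}.
\]
For a set $S$ of $d$ groups let
$T_S:=\operatorname{mr}((H_{\alpha\alpha'})_{\alpha,\alpha'\in S})$. With $R$ ranging
over the sets of two groups, and $W_{(d)}$ the $d$th largest of the $W_\alpha$, define
\[
 T_j:=\max_R\min_{S:\,S\cap R=\emptyset}T_S,\qquad
 \widehat\vv_j:=1+C_\varphi W_{(d)},\qquad
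 \Omega_j:=\{T_j>\kappa\widehat\vv_j\pi_j\},
\]
where $\kappa:=4\cdot10^5$. If $96j>n$, put $\Omega_j:=\emptyset$. The selected
cut-off is
\[
 \widehat k:=k_{\widehat J},\qquad
 \widehat J:=\max\big(\{1\}\cup\{j\ge2:\Omega_j\text{ occurs}\}\big).
\]
It depends only on the data, $c$, $w$ and $\varphi$. The numerical constants serve the
proof, and we make no claim about their practical performance.

\subsection{Upper bound}

Define
\[
 \ell_k:=\log\Big(e+\frac{\Delta(k)\vee\Delta^\infty(k)}n\Big),\qquad
 V(k):=\frac{\ell_k}{n^2}\big(\Delta(k)\vee\ell_k\Delta^\infty(k)\big).
\]

\begin{thm}\label{thm:main}
Under Assumption~\ref{A1}, for all $n\ge2$ and $k\ge k_\circ$,
\begin{equation}\label{eq:close}
 \E|\hth_{\widehat k}-\hth_k|^2\le\C\vv^2\Big((\theta-\theta_k)^2+V(k)+\frac1n\Big).
\end{equation}
Consequently
\begin{equation}\label{eq:oracle}
 \E|\hth_{\widehat k}-\theta|^2\le\C\vv^2\inf_{k\ge k_\circ}
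 \Big((\theta-\theta_k)^2+V(k)+\frac{\Lambda(k)}n\Big)+\frac{\C\vv^2}n .
\end{equation}
\end{thm}

We compare the result with earlier work and then prove it.

\begin{rem}\label{rem:comp}
Theorem 4.7 of NCJ assumes in addition that $\E Y^{8\gamma}<\infty$. Up to constants
it has the form \eqref{eq:oracle}, with a minimum over a finite range of integers and
with $V(k)$ replaced by
\begin{equation}\label{eq:old}
 \frac{\log\omega_k}{n^2}\big(\Delta(k)\vee\Delta^\infty(k)\log\omega_k\big)
 \Big(1\vee\frac{\omega_k(2k\vee\log\omega_k)\log\omega_k}n\Big)^2,
\end{equation}
where $\omega_k=2k^3(1\vee\Delta^\infty(k)/n)$. The last factor is absent from $V(k)$.
Also $\ell_k\le3\log\omega_k$ for $k\ge1$, and $\ell_k$ stays bounded as long as
$\Delta(k)\vee\Delta^\infty(k)\lesssim n$. For locally bounded $w$, the restriction
$k\ge k_\circ$ only changes the constant in the term of order $1/n$. Our factor
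$\vv^2$ also multiplies the bias, which is not the case in NCJ. On the other hand,
all our constants depend on $f$ only through $\E X^{2\gamma}$.
\end{rem}

\begin{rem}
Splitting into blocks is the median-of-means device, which Joly and Lugosi (2016)
applied to U-statistics. Their deviation bound would lead to $\ell_k^2\Delta(k)$ in
place of $\ell_k\Delta(k)$, which is why we use the roots of $Q_H$. Locating the
zeros of a random permanent by a second moment and Jensen's formula is an idea of
Eldar and Mehraban (2018); see also Koehler and Leung (2026). Related second moment
calculations appear in Han and Niles-Weed (2024).

A separate difficulty is that $\vv$ cannot be bounded from the data when only two
moments exist. We show that $\widehat\vv_j$ bounds the corresponding constant after
the \emph{unobserved} variable $X^{2\gamma}$ has been truncated. Unlike a truncation
of $Y^{2\gamma}$, this creates a bias that is not amplified by $1/\M_c[\varphi]$.
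\end{rem}

The proof rests on two properties of the tests, which are established in
Appendix~\ref{app:test}.

\begin{pr}\label{pr:test}
Let Assumption~\ref{A1} hold and let $j\ge2$.
\begin{itemize}
\item[(i)] We have $\|\hth_{B_j}\1_{\Omega_j^c}\|_2\le\C\vv\pi_j$.
\item[(ii)] If $k_{j-1}\ge k_\circ$ and $\theta_{B_j}\le\pi_j$, then
$\|\hth_B\1_{\Omega_j}\|_2\le\C j^24^{-j}\|\hth_B\|_2$ for every symmetric
$B\subset[-k_j,k_j]$.
\end{itemize}
\end{pr}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $V(k)<\infty$. Let $J\ge1$ be the smallest integer with $k\le k_J$ and
$\theta-\theta_k\le\pi_J$. By the definition of $\widehat J$,
\[
 |\hth_{\widehat k}-\hth_k|\le|\hth_{k_J}-\hth_k|
 +\sum_{j=2}^J|\hth_{B_j}|\1_{\Omega_j^c}
 +\sum_{j>J}|\hth_{k_j}-\hth_{k_J}|\1_{\Omega_j}.
\]
For $j\ge J$, every symmetric $B\subset\{k<|t|\le k_j\}$ has $\theta_B\le\pi_j$, and
so $\|\hth_B\|_2\le4\vv\pi_j$ by Lemma~\ref{lem:kernel}. This bounds the first term.
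It also shows that Proposition~\ref{pr:test}(ii) applies to every $j>J$. Using part
(i) for the middle sum, we obtain
\[
 \|\hth_{\widehat k}-\hth_k\|_2\le4\vv\pi_J+\C\vv\sum_{j\le J}\pi_j
 +\C\vv\sum_{j>J}j^24^{-j}\pi_j\le\C\vv\pi_J .
\]
It remains to bound $\pi_J$. If $J=1$, then $\pi_J^2=4/n$. Otherwise put $i=J-1$, so
that $\pi_J=2\pi_i$. Either $\pi_i<\theta-\theta_k$, or $k>k_i$. In the latter case
\[
 4^in=n^2\pi_i^2<i\Delta(k)\vee i^2\Delta^\infty(k).
\]
Since $i^2\le\frac982^i$, this gives $2^i\le\frac98e^{\ell_k}$, hence $i\le2\ell_k$
and $\pi_i^2\le4V(k)$. This proves \eqref{eq:close}, and \eqref{eq:oracle} follows
from \eqref{eq:fixed}.
\end{proof}

\subsection{Rates}

For $s,L>0$ and $q\in(1,2]$ let
\[
 \F_q(s,L):=\{f\text{ a density on }\R_+:\ \|F\|_{H^s}\le L,\ \E X^{q\gamma}\le L^2\}.
\]
For $q=2$ this is the Mellin--Sobolev class on which NCJ study deterministic
cut-offs.

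\begin{co}\label{co:rates}
Suppose that $K_\varphi<\infty$, $|\M_c[\varphi](t)|\gtrsim\langle t\rangle^{-p}$ and
$w(t)\lesssim\langle t\rangle^a$ with $a\in\R$. For all $s>a\vee0$, all $L>0$ and all
large $n$,
\[
 \sup_{f\in\F_2(s,L)}\E|\hth_{\widehat k}-\theta|^2\lesssim
 \begin{cases}
  n^{-1},&s\ge p+2a+\frac14,\\[2pt]
  (n^{-2}\log n)^{\frac{4(s-a)}{4s+4p+1}},&s<p+2a+\frac14 .
 \end{cases}
\]
\end{co}

\begin{proof}
On the class, $\vv$ and $k_\circ$ are bounded. For $k\ge1$ we have
$\theta-\theta_k\lesssim k^{-2(s-a)}$ and $\Lambda(k)\lesssim1+k^{2(p+2a-s)}$.
Moreover $m^2(t)\lesssim\langle t\rangle^{4(p+a)}$.

In the first case take $k=n^{1/(4(s-a))}$. Since $4(p+a)\le4(s-a)-1$, we get
$\Delta(k)\vee\Delta^\infty(k)\lesssim n$, so every term in \eqref{eq:oracle} is
$\lesssim1/n$.

In the second case $p+a>-1/4$. Take $k=(n^2/\log n)^{1/(4s+4p+1)}$. Then
$\ell_k\lesssim\log n$ and $\Delta(k)\vee\ell_k\Delta^\infty(k)\lesssim k^{4(p+a)+1}$,
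so $V(k)\lesssim k^{-4(s-a)}$. The terms $1/n$ and $\Lambda(k)/n$ obey the same bound,
because $k^{4(s-a)}\le n$ and $k^{2s+2p}\le n$.
\end{proof}

\begin{il}
Let $w(t)\asymp\langle t\rangle^a$ and $|\M_c[\varphi](t)|\asymp\langle t\rangle^{-p}$,
and take the cut-off from the second case of the proof. Up to logarithms,
$k\omega_k/n$ is at least $k^{3-4(s-a)}\vee k^4/n$. The last factor in
\eqref{eq:old} is thus a positive power of $n$ if $s-a<3/4$ or $s+p<7/4$.
Corollary~\ref{co:rates} has no such loss.
\end{il}

\section{Upper bound and rates under infinite variance}\label{sec:heavy}

The unweighted norm $\int f^2$ corresponds to $c=1/2$. Assumption~\ref{A1} then
requires $\E[1/Y]<\infty$, which fails for uniform $U$ and also for exponential $X$.
We now assume only a moment of order $q\in(1,2)$. We restrict attention to the
following weights, which include those of Illustration~\ref{il:w} for $f$ and its
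derivatives.

\begin{ass}\label{A2}
There is a real polynomial $P$ of degree $a\ge0$ with $w(t)=|P(2\pi it)|$.
\end{ass}

Writing $\partial$ for differentiation, we then have $\theta=\int|P(-\partial)F|^2$.
For $q\in(1,2]$ put
\begin{equation}\label{eq:D}
\begin{gathered}
 \nu:=\frac{2-q}{q-1},\qquad D:=D_1\vee D_2,\\
 D_1:=2p+(2+\nu)s+\frac12+\frac\nu{8p},\qquad D_2:=2p+(2+\nu)s+\frac\nu2 .
\end{gathered}
\end{equation}

\begin{thm}\label{thm:heavy}
Let $c\ne1$, $q\in(1,2)$ and $c_q:=1+q\gamma/2$, and let Assumption~\ref{A2} hold.
Suppose that $\E U^{q\gamma}<\infty$, that $x^{1+q\gamma}\varphi(x)$ is bounded and
that $|\M_{c_q}[\varphi](t)|\gtrsim\langle t\rangle^{-p}$. For every $\bar s>a$ there
is an estimator $\widetilde\theta$, not depending on $s$ or $L$, such that for all
$s\in(a,\bar s]$, all $L>0$ and all large $n$,
\[
 \sup_{f\in\F_q(s,L)}\E|\widetilde\theta-\theta|^2\lesssim
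 (\log n)^8\,n^{-(1\wedge4(s-a)/D)} .
\]
\end{thm}

\begin{rem}
The estimator, which uses $q$, is constructed in Appendix~\ref{app:heavy}. It splits
$\theta$ by frequency and by location, using a wavelet--vaguelette expansion (Donoho,
1995), and inverts the error on the line $c_q$, where variances are finite. Like the
estimators of Cai and Low (2005, 2006) it is not quadratic. The exponent $D$ comes
from the positivity of $f$. A fine-scale coefficient can be large only where $f$ has
mass, and mass can be detected at a coarser scale, where the problem is less
ill-posed. We therefore screen locations at a coarse scale first.
\end{rem}

\begin{il}
We have $D_1\ge D_2$ if and only if $q\ge q_*:=(12p-2)/(8p-1)$, which gives a second
elbow; see Table~\ref{tab}. The inequality $4(s-a)\ge D$, needed for the parametric
exponent, is possible only if $q>4/3$. For $\int f^2$ under multiplicative censoring
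we have $c=1/2$, $a=0$ and $p=1$. The conditions on $\varphi$ hold for every
$q\in(1,2)$, and $q_*=10/7$. Every bounded $f$ satisfies $\E X^{q\gamma}<\infty$ for all
such $q$.
\end{il}

\begin{table}[ht]
\centering
\caption{Upper bounds for the risk over $\F_q(s,L)$ when $4(s-a)<D$.}\label{tab}
\begin{tabular}{lll}
\toprule
moment order & $D$ & risk\\
\midrule
$q=2$ & $2p+2s+\frac12$ & $(\sqrt{\log n}/n)^{4(s-a)/D}$\\[3pt]
$q_*\le q<2$ & $2p+\frac{qs}{q-1}+\frac12+\frac{2-q}{8p(q-1)}$ & $(\log n)^8n^{-4(s-a)/D}$\\[3pt]
$1<q\le q_*$ & $2p+\frac{qs}{q-1}+\frac{2-q}{2(q-1)}$ & $(\log n)^8n^{-4(s-a)/D}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower bounds}\label{sec:low}

We prove optimality for the following errors. They include the uniform law, the
Pareto laws and the Beta laws with integer second parameter.

\begin{ass}\label{A3}
There is a real polynomial $\Pi$ of degree $p\ge1$ such that
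$\Pi(-2\pi it)\,\E U^{2\pi it}=1$ for all $t\in\R$.
\end{ass}

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{A2} and~\ref{A3} hold, let $s>a$ and $q\in(1,2]$, and let
$c\ne1$ if $q<2$. For every sufficiently large $L$ the following holds as
$n\to\infty$.
\begin{itemize}
\item[(i)] With the infimum taken over all estimators,
\[
 \inf_{\check\theta}\sup_{f\in\F_q(s,L)}\E|\check\theta-\theta|^2
 \gtrsim n^{-(1\wedge4(s-a)/D)} .
\]
\item[(ii)] Let $q=2$ and $s<p+2a+\frac14$. There is a density
$f_*\in C_c^\infty(\R_+)$ with the following property. If the risk of
$\check\theta_n$ at $f_*$ is $O(n^{-\lambda})$ for some $\lambda>4(s-a)/D$, then
\[
 \sup_{f\in\F_2(s,L)}\E|\check\theta_n-\theta|^2
 \gtrsim(n^{-2}\log n)^{\frac{4(s-a)}{4s+4p+1}} .
\]
\end{itemize}
\end{thm}

\begin{rem}
For these errors and weights, part (i) with $q=2$ confirms that the rates of NCJ for
a deterministic cut-off are minimax. Part (ii) applies to every estimator that is
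minimax up to logarithms over a smoother class containing $f_*$. Hence the logarithm
in Corollary~\ref{co:rates} cannot be reduced. For $q<2$, part (i) shows that the
exponent in Theorem~\ref{thm:heavy} is exact. We do not determine the exact power of
the logarithm for $q<2$, and we do not treat adaptation to $q$.
\end{rem}

\appendix
\section*{Appendix}

\section{Auxiliary results}

For a square integrable kernel $h$ we denote by $\|h\|_\HS$ and $\|h\|_\op$ the
Hilbert--Schmidt and operator norms of the integral operator that it defines on the
$L^2$ space of the underlying law. For symmetric real $h$ the Hoeffding decomposition
is
\[
 h(x,y)=\vartheta+h_1(x)+h_1(y)+h_2(x,y),\qquad\vartheta=\E h(Y_1,Y_2),
\]
and we put $\zeta(h):=\E h_1^2(Y)$. The operator $h_2$ is the compression of $h$ to
the centred functions, so neither of its norms exceeds that of $h$.

\begin{lem}\label{lem:kernel}
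Let $f$ be any density with $\sigma_f<\infty$, let $B\subset[-k_j,k_j]$ be symmetric
and let $x\ge\sigma_f\pi_j$. Then $\E h_B(Y_1,Y_2)=\theta_B$ and
\[
 \|h_B\|_\HS\le\frac{nx}{\sqrt j},\qquad\theta_B\le\|h_B\|_\op\le\frac{nx}j,\qquad
 \zeta(h_B)\le\frac{nx\theta_B}j,\qquad\|\hth_B\|_2\le2(\theta_B+x).
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:planch} in one variable and $\E Y^{2\gamma}\le\sigma_f$ in the other.
This gives $\|h_B\|_\HS^2\le\sigma_f^2\int_Bm^2$, and the first bound follows from
\eqref{eq:kj}. The formula for the mean follows from Fubini's theorem for bounded
$B$, and then by an $L^2$ limit.

Let $\mathcal T$ map $H\in L^2(\R)$ to $y\mapsto\int y^{\gamma+2\pi it}H(t)dt$. By
\eqref{eq:planch}, $\|\mathcal T\|^2\le\sigma_f$. The operator with kernel $h_B$ is
$\mathcal H=\mathcal Tm\1_B\mathcal T^*$. It is positive semidefinite with norm at
most $\sigma_f\Delta^\infty(k_j)^{1/2}\le nx/j$. Moreover
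$\theta_B=\langle\mathcal H1,1\rangle$ and
$\zeta(h_B)\le\|\mathcal H1\|^2\le\|\mathcal H\|\theta_B$. Finally,
\[
 \operatorname{Var}\hth_B\le\frac{4\zeta(h_B)}n+\frac{2\|h_B\|_\HS^2}{n(n-1)}
 \le4x\theta_B+4x^2\le(\theta_B+2x)^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:root}
Let $h$ be a real symmetric square integrable kernel. Let
$\mathbf Y_1,\dots,\mathbf Y_d,\mathbf Y'_1,\dots,\mathbf Y'_d$ be independent blocks,
each of $b$ independent copies of $Y$. Let
$H_{\alpha\alpha'}=\bar h(\mathbf Y_\alpha,\mathbf Y'_{\alpha'})$ be the average of $h$
over the $b^2$ pairs from the two blocks. If $r>0$ satisfies
\[
 r\ge\sqrt{\zeta(h)/b}+\|h\|_\HS/(b\sqrt d)+\|h\|_\op/b,
\]
then $\|\operatorname{mr}(H)-\vartheta\|_d\le16r$.
\end{lem}

\begin{proof}
The Hoeffding components of $\bar h$ are the block averages $\bar h_1$ and
$\bar h_2$, and $\E\bar h_1^2=\zeta(h)/b$. Write
$h_2=\sum_i\lambda_i\phi_i\otimes\phi_i$ with centred orthonormal $\phi_i$. The
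functions $\sqrt b\,\bar\phi_i$ are again orthonormal, so $\bar h_2$ has the
eigenvalues $\lambda_i/b$. The kernel $\bar h_1\otimes1+1\otimes\bar h_1$ has operator
norm $\sqrt{\zeta(h)/b}$.

Fix $z\in\mathbb C$ with $|z-\vartheta|=r$ and let $K=z-\bar h$. By the above,
$\|K\|_\op\le2r$ and $\|K\|_\HS^2\le r^2+2r^2+dr^2\le4dr^2$. Hence
\[
 \operatorname{tr}(KK^*)^l\le d(2r)^{2l},\qquad l\ge1 .
\]
Expand $\E|Q_H(z)|^2$ as a sum over pairs $(\sigma,\sigma')$ of permutations. Each
term is integrable, because the product along one permutation has independent square
integrable factors. Integrating out $\mathbf Y_\alpha$ leaves the kernel of $KK^*$ at
$(\mathbf Y'_{\sigma(\alpha)},\mathbf Y'_{\sigma'(\alpha)})$. The remaining
expectation factorises over the cycles of $\sigma'\sigma^{-1}$, and a cycle of length
$l$ contributes $\operatorname{tr}(KK^*)^l$. If $\operatorname{cyc}$ denotes the
number of cycles, we get
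\[
 \E|Q_H(z)|^2\le\frac{(2r)^{2d}}{d!}\sum_\sigma d^{\operatorname{cyc}(\sigma)}
 =(2r)^{2d}\binom{2d-1}d\le16^dr^{2d}.
\]
Let $z_1,\dots,z_d$ be the roots of $Q_H$. Jensen's formula and the concavity of the
logarithm give
\[
 \prod_{i=1}^d\Big(1\vee\frac{|z_i-\vartheta|}r\Big)^2
 \le r^{-2d}\int_0^1|Q_H(\vartheta+re^{2\pi it})|^2dt .
\]
At least $d/2$ roots satisfy $|z_i-\vartheta|\ge|\operatorname{mr}(H)-\vartheta|$. So
the left side is at least $(|\operatorname{mr}(H)-\vartheta|/r)^d$, and taking
expectations proves the claim.
\end{proof}

Given a partition of the sample into $N$ groups, call an event \emph{$\delta$-rare}
if its conditional probability given the observations in any two groups is almost
surely at most $\delta$.

\begin{lem}\label{lem:rare}
If $\Omega$ is $\delta$-rare, then
$\|\hth_B\1_\Omega\|_2\le N^2\sqrt\delta\,\|\hth_B\|_2$.
\end{lem}

\begin{proof}
Write $\hth_B=\sum_{\alpha,\alpha'}Z_{\alpha\alpha'}$, where $Z_{\alpha\alpha'}$
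collects the terms with $i$ in group $\alpha$ and $l$ in group $\alpha'$. Each product
$h_B(Y_i,Y_l)h_B(Y_{i'},Y_{l'})$ has expectation $\theta_B^2$,
$\theta_B^2+\zeta(h_B)$ or $\|h_B\|_\HS^2$. All three are nonnegative, so
$\E Z_{\alpha\alpha'}^2\le\E\hth_B^2$. Conditioning on two groups that include
$\alpha$ and $\alpha'$ gives
$\E[Z_{\alpha\alpha'}^2\1_\Omega]\le\delta\,\E Z_{\alpha\alpha'}^2$. The triangle
inequality completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:dd}}\label{app:test}

If $96j>n$, part (ii) of Proposition~\ref{pr:test} is trivial. Part (i) follows from
Lemma~\ref{lem:kernel}, which gives $\theta_{B_j}\le96\vv\pi_j$. So let $96j\le n$.
Lemmas~\ref{lem:kernel} and~\ref{lem:root}, with $d=4j$ and $b\ge n/(192j)$, show that
under any density $f$ with $\sigma_f\pi_j\le x$,
\begin{equation}\label{eq:TS}
 \|T_S-\theta_{B_j}(f)\|_d\le222\sqrt{x\,\theta_{B_j}(f)}+4608\,x .
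\end{equation}
In both proofs below, $R$ is an arbitrary fixed set of two groups.

\begin{proof}[Proof of Proposition~\ref{pr:test}(i)]
Write $\theta_{B_j}=y\vv\pi_j$. By Lemma~\ref{lem:kernel},
$\|\hth_{B_j}\|_2\le2(y+1)\vv\pi_j$, so we may assume that $y$ exceeds any given
numerical constant. If $\Omega_j$ fails, then $T_j\le\theta_{B_j}/2$ or
$\widehat\vv_j\ge y\vv/(2\kappa)$.

In the first case $T_S\le\theta_{B_j}/2$ for some $S$ disjoint from $R$. By
\eqref{eq:TS} and Markov's inequality this has probability at most
$2^N(\C/\sqrt y)^d$. In the second case at least $d-2\ge d/2$ groups outside $R$
satisfy $1+C_\varphi W_\alpha\ge y\vv/(2\kappa)$. These variables are independent with
mean $\vv$, so the probability is at most $2^N(2\kappa/y)^{d/2}$.

Neither event involves the groups in $R$. As $N=12d$, the event $\Omega_j^c$ is
therefore $(\C_0/y)^{2j}$-rare for a numerical constant $\C_0\ge1$. For $y\ge4\C_0$,
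Lemma~\ref{lem:rare} yields
\[
 \|\hth_{B_j}\1_{\Omega_j^c}\|_2\le N^2(\C_0/y)^j\,4y\vv\pi_j
 \le4\C_0N^24^{1-j}\vv\pi_j\le\C\vv\pi_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:test}(ii)]
By Lemma~\ref{lem:rare} it suffices to show that $\Omega_j$ is $5\cdot2^{-d}$-rare.
We use the following bound twice. If $Z$ counts the successes in $N-2\ge11d$
independent trials with success probability at least $1/4$, then
\begin{equation}\label{eq:bin}
 \P(Z\le d+1)\le2^{d+1}\E2^{-Z}\le2^{d+1}(7/8)^{11d}\le2\cdot2^{-d}.
\end{equation}

\emph{Step 1: truncation of $X$.}
Put $\xi=X^{2\gamma}$ and choose $\tau>0$ with
$\eta:=\P(\xi>\tau)\le1/(2b)\le\P(\xi\ge\tau)$. Let $f_\tau$ be the density of $X$
given $\xi\le\tau$, and put $\sigma':=K_\varphi\E[\xi\wedge\tau]\ge\sigma_{f_\tau}$.
By the Cauchy--Schwarz inequality,
\[
 |(1-\eta)\M_c[f_\tau]-\M_c[f]|^2\le\eta\,\E\xi .
\]
Almost everywhere on $B_j$ we have
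$w^2=m|\M_c[\varphi]|^2\le(n\pi_j/j)|\M_c[\varphi]|^2$ and $|t|>k_\circ$. Since
$\eta\le\frac12\wedge\frac{96j}n$, it follows from \eqref{eq:k0} that
\begin{equation}\label{eq:trunc}
 \theta_{B_j}(f_\tau)\le8\theta_{B_j}(f)+8\eta\,\E\xi\int_{B_j}w^2
 \le8\pi_j+8\eta\frac{n\pi_j}j\le776\pi_j .
\end{equation}

\emph{Step 2: an upper bound for $T_j$.}
Call a group clean if $X_i^{2\gamma}\le\tau$ for all $2b$ indices in its blocks. This
has probability at least $(1-1/(2b))^{2b}\ge1/4$. By \eqref{eq:bin}, except with
probability $2\cdot2^{-d}$, there are $d+2$ clean groups outside $R$. Let $S^*$
consist of the first $d+2$ of them. Any two groups are avoided by some $d$-subset of
$S^*$, so $T_j\le\max_{S\subset S^*}T_S$.

Given which groups are clean, the observations in the blocks of $S^*$ are independent
with density $f_\tau*\varphi$. Put $x=(1+\sigma')\pi_j$. By \eqref{eq:TS} and
\eqref{eq:trunc}, each $T_S$ with $S\subset S^*$ has conditional $L^d$ norm at most
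$12000x$. Since $d\ge8$, the probability that one of them exceeds $48000x$ is at most
$\binom{d+2}24^{-d}\le2^{-d}$.

\emph{Step 3: a lower bound for $\widehat\vv_j$.}
Let $Z_i=(X_i^{2\gamma}\wedge\tau)\1\{U_i^{2\gamma}\ge u_\varphi\}$. Then
$Y_i^{2\gamma}\ge u_\varphi Z_i$ and
$\mu:=\E Z_i\ge\frac12\E[\xi\wedge\tau]\ge\tau/(4b)$. The average $\bar Z$ of $2b$
such variables satisfies $\E\bar Z^2\le\mu^2+\tau\mu/(2b)\le3\mu^2$. By the
Paley--Zygmund inequality, $\P(\bar Z\ge\mu/8)\ge(7/8)^2/3>1/4$. Thus each group
satisfies $C_\varphi W_\alpha\ge\sigma'/8$ with probability at least $1/4$. By
\eqref{eq:bin}, except with probability $2\cdot2^{-d}$, at least $d$ groups outside
$R$ do so, and then $\widehat\vv_j\ge(1+\sigma')/8$.

Outside the three exceptional events we have
$T_j\le48000x\le\kappa\widehat\vv_j\pi_j$. These events are independent of the groups
in $R$, and their probabilities sum to at most $5\cdot2^{-d}$.
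\end{proof}

\section{Proofs of Section~\ref{sec:heavy}}\label{app:heavy}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
The assumptions make $\M_{c_q}[\varphi]$ square integrable, so $p>1/2$.

\emph{Step 1: local linear functionals.}
For $l\in\mathbb Z$ put $\mu_l:=(1\vee e^{\gamma l})^{1-q}$. For any fixed $C$,
\begin{equation}\label{eq:mass}
 \int_{l-C}^{l+C}F=\E\big[X^\gamma\1\{|\log X-l|\le C\}\big]
 \lesssim e^{\gamma l}\wedge e^{(1-q)\gamma l}\le\mu_l .
\end{equation}
For a real $u\in H^{p+1}$ supported in $[l-C,l+C]$, let $u_q=e_{\gamma-q\gamma/2}\,u$
and define the real function
\[
 u^\sharp(y):=\int y^{q\gamma/2+2\pi it}\,
 \frac{\overline{\widehat{u_q}(t)}}{\M_{c_q}[\varphi](t)}\,dt .
\]
Parseval's identity, and \eqref{eq:planch} with $c_q$ in place of $c$, give
\begin{equation}\label{eq:sharp}
 \E u^\sharp(Y)=\int Fu,\qquad
 \E u^\sharp(Y)^2\lesssim\|u_q\|_{H^p}^2\lesssim e^{(2-q)\gamma l}\|u\|_{H^p}^2
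 \le\mu_l^{-\nu}\|u\|_{H^p}^2 .
\end{equation}

Take a compactly supported orthonormal wavelet basis of $L^2(\R)$ of class $C^r$, with
an integer $r>\bar s+p+a+1$. For $k\in\{1,2,4,\dots\}$ and $l\in\mathbb Z$, the
\emph{cell} $(k,l)$ consists of the wavelets $\psi_i=k^{1/2}\psi(k\cdot-i)$ with
$l\le i/k<l+1$. For $k=1$ it also contains the $l$th translate of the scaling
function. For $0\le s'<r$, the squared $H^{s'}$ norm is equivalent to the sum of the
squared coefficients weighted by $k^{2s'}$ (Meyer, 1992, Chapters 2 and 3).

Put $\beta_i=\int F\,P(\partial)\psi_i$ and let $\theta_{k,l}$ be the sum of the
$\beta_i^2$ over the cell. Then $\theta=\sum_{k,l}\theta_{k,l}$. Within a cell,
$\sum_i|P(\partial)\psi_i|\lesssim k^{a+1/2}$. Hence
\begin{equation}\label{eq:cell}
 \sum_l\theta_{k,l}\lesssim k^{-2(s-a)},\qquad
 \theta_{k,l}\lesssim k^{2a+1}\Big(\int_{l-C}^{l+C}F\Big)^2\lesssim k^{2a+1}\mu_l^2 .
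\end{equation}
By \eqref{eq:sharp}, the vector with entries $G_i(Y):=(P(\partial)\psi_i)^\sharp(Y)$,
for $i$ in the cell, has mean $(\beta_i)$. Its covariance matrix has operator norm
$\lesssim k^{2(p+a)}\mu_l^{-\nu}$.

\emph{Step 2: the estimator.}
Split the sample into two halves. From each half form $\lceil40\log n\rceil$ disjoint
groups of the largest possible common size. Let $\tilde n=n/(\log n)^2$. For each
cell with $k\le n$ and $|l|\le(\log n)^2$ put
\[
 \varsigma^2:=k^{2p}\mu_l^{-\nu}/\tilde n,\qquad\rho:=k^{1/2}\mu_l/\varsigma,\qquad
 x:=\sqrt k\wedge\rho^{4p/(6p-1)} .
\]
We select a subset $S$ of the cell. If $\rho<1$, let $S$ be empty. If $x=\sqrt k$, let
$S$ be the whole cell.

In the remaining case let $M$ be the largest power of two with $M\le x^{1/(2p)}$, so
that $1\le M\le k$. Divide the cell into runs of $M$ consecutive indices. To the run
starting at $i_0$ attach $u(z)=\Psi((kz-i_0)/M)$, where $\Psi\ge0$ is a fixed function
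in $C_c^\infty$ chosen so that $u=1$ on the supports of the wavelets of the run.
Estimate the mass $I=\int Fu$ by the median $\widehat I$ of the group means of
$u^\sharp(Y)$ in the first half. Let $S$ be the union of the runs with
\[
 \widehat I>2t_1,\qquad t_1:=\varsigma k^{-1/2}M^{1/2-p}.
\]

In each group of the second half compute the U-statistic with kernel
$\sum_{i\in S}G_i(y)G_i(y')$, and let $T$ be the median of these values. The estimate
of $\theta_{k,l}$ is
\[
 T^*:=T\1\{T>t_2\},\qquad t_2:=k^{2a}\varsigma^2\sqrt{|S|}.
\]
Finally, $\widetilde\theta$ is the sum of these estimates, truncated at $\log n$.

\emph{Step 3: the error in one cell.}
Put $\theta(S)=\sum_{i\in S}\beta_i^2$. The group size is of order $\tilde n\log n$,
and $\|u\|_{H^p}\lesssim(k/M)^{p-1/2}$. So a group mean in the first half has standard
deviation $\lesssim t_1/\sqrt{\log n}$. Given the first half, each U-statistic has
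mean $\theta(S)$. By Hoeffding's formula and the covariance bound, its standard
deviation is $\lesssim(k^a\varsigma\sqrt{\theta(S)}+t_2)/\sqrt{\log n}$.

By the inequalities of Chebyshev and Hoeffding, each median lies within two such
standard deviations of its target, except with probability $n^{-5}$. There are
$\lesssim n(\log n)^2$ medians. Thus, for large $n$, with probability at least
$1-n^{-2}$ we have for all runs and cells
\begin{equation}\label{eq:good}
 |\widehat I-I|\le t_1,\qquad
 |T-\theta(S)|\le\tfrac18\big(k^a\varsigma\sqrt{\theta(S)}+t_2\big).
\end{equation}
We work on this event.

For nonempty $S$ we have $k^a\varsigma\le\sqrt{t_2}$. Hence $T^*=0$ if
$\theta(S)\le t_2/2$. In any case $|T^*-\theta(S)|\le t_2+|T-\theta(S)|$. Therefore
\[
 |T^*-\theta(S)|\lesssim\theta(S)\wedge\big(k^a\varsigma\sqrt{\theta(S)}+t_2\big).
\]
Suppose that the cell was divided into runs. Then $M\asymp x^{1/(2p)}$ and
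$\rho=x^{3/2-1/(4p)}$. The functions $u$ have bounded overlap, so the masses $I$ sum
to $\lesssim\mu_l$. Since $F\ge0$, the $\beta_i^2$ of a run sum to
$\lesssim k^{2a+1}I^2$. A retained run has $I>t_1$ and a discarded run has
$I\le3t_1$. It follows that
\begin{align*}
 |S|&\lesssim M\mu_l/t_1=\rho M^{p+1/2}\asymp x^2,\\
 \theta_{k,l}-\theta(S)&\lesssim k^{2a+1}t_1\mu_l
 =k^{2a}\varsigma^2\rho M^{1/2-p}\asymp k^{2a}\varsigma^2x .
\end{align*}
The resulting bounds are trivially true if $S$ is the whole cell and $x=\sqrt k$. If
$\rho<1$, then $\theta_{k,l}\lesssim k^{2a}\varsigma^2$ by \eqref{eq:cell}. In all
cases we obtain
\begin{equation}\label{eq:cellerr}
 |T^*-\theta_{k,l}|\lesssim\theta_{k,l}\wedge
 \big(k^a\varsigma\sqrt{\theta_{k,l}}+k^{2a}\varsigma^2x\1\{\rho\ge1\}\big).
\end{equation}

\emph{Step 4: the worst cell.}
Let $\lambda=\frac12\wedge\frac{2(s-a)}D$ and note that $\lambda\le2/(2+\nu)$. Put
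$y=k^D/\tilde n$. We claim that \eqref{eq:cellerr} is $\lesssim k^{-2(s-a)}y^\lambda$,
which is at most $\tilde n^{-\lambda}$. For $y\ge1$ this follows from
\eqref{eq:cell}, so let $y<1$. Put $\bar\mu=k^{s+1/2}\mu_l$,
$\bar\varsigma=k^s\varsigma$ and $E=1\wedge\bar\mu^2$. Then
\[
 \rho=\bar\mu/\bar\varsigma,\qquad
 \bar\varsigma^2=k^{D_2}\bar\mu^{-\nu}/\tilde n\le y\bar\mu^{-\nu},\qquad
 k^{2(s-a)}\theta_{k,l}\lesssim E .
\]
It therefore suffices to bound $E\wedge\bar\varsigma\sqrt E$ and, if $\rho\ge1$,
$\bar\varsigma^2x$ by $y^\lambda$. Since $\nu\lambda\le2(1-\lambda)$,
\[
 E\wedge\bar\varsigma\sqrt E\le E^{1-\lambda}\bar\varsigma^{2\lambda}
 \le E^{1-\lambda}\bar\mu^{-\nu\lambda}y^\lambda\le y^\lambda .
\]
If $\rho\ge1$, then $1\le x\le\sqrt k$ and $\rho\ge x^{3/2-1/(4p)}$. By \eqref{eq:D},
$1-\nu+\nu/(4p)=2(D_1-D_2)$. Hence
\[
 (\bar\varsigma^2x)^{1+\nu/2}=\frac{k^{D_2}}{\tilde n}\rho^{-\nu}x^{1+\nu/2}
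 \le\frac{k^{D_2}}{\tilde n}x^{2(D_1-D_2)}\le y,
\]
so $\bar\varsigma^2x\le y^{2/(2+\nu)}\le y^\lambda$. This proves the claim.

We use $\lesssim(\log n)^3$ cells, so their errors sum to
$\lesssim(\log n)^4n^{-\lambda}$. The cells with $k>n$ contribute
$\lesssim n^{-2(s-a)}\le n^{-\lambda}$ to $\theta$. By \eqref{eq:mass} and
\eqref{eq:cell}, the cells with $k\le n$ and $|l|>(\log n)^2$ contribute less than any
power of $1/n$. Since $\theta\lesssim1$, the truncation at $\log n$ does not increase
the error for large $n$. It also limits the contribution to the risk of the event on
which \eqref{eq:good} fails to $n^{-2}(\log n)^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:low}}

We describe $f$ through the density $r$ of $\log X$, so that $F=e_\gamma r$. If $\chi$
is the density of $\log U$, then $\log Y$ has the density $r\star\chi$, where $\star$
is additive convolution. Assumption~\ref{A3} gives
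\[
 (\Pi(\partial)u)\star\chi=u,\qquad\int\Pi(\partial)u=\int u,\qquad u\in C_c^\infty(\R).
\]
Fix a density $r_*\in C_c^\infty(\R)$ such that $r_*$ and $r_*\star\chi$ are positive
on $[0,5]$, and let $f_*$ be the corresponding density of $X$. Fix also a density
$\Phi\in C_c^\infty(0,1)$. Write $\Pi(z)=\sum_j\Pi_jz^j$, and choose
$0\ne\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and
$\sum_j|\Pi_j\phi^{(j)}|\le\Phi$. For an integer $k\ge1$ put
\[
 \Phi_k(z):=k\Phi(kz),\qquad B(z):=k^{1-p}\phi(kz).
\]
Then $|\Pi(\partial)B|\le\Phi_k$ and $\int B^2\asymp k^{1-2p}$. For large $k$, uniformly
in $z_1\in[0,5]$,
\begin{equation}\label{eq:energy}
 \int\big|P(-\partial)\big(e_\gamma\,\Pi(\partial)B(\cdot-z_1)\big)\big|^2\asymp k^{1+2a},
\end{equation}
because the leading term is a nonzero multiple of
$e_\gamma k^{1+a}\phi^{(p+a)}(k(\cdot-z_1))$.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $q=2$]
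We follow the constrained risk argument of Brown and Low (1996) and Efromovich and
Low (1996). Consider a finite prior on the class with mean functional $\bar\theta$. Let
$\mathcal L$ be the likelihood ratio of the mixture with respect to the sample law
under a density $f_0$. By the Cauchy--Schwarz inequality, every estimator satisfies
\begin{equation}\label{eq:cri}
 |\bar\theta-\theta(f_0)|\le\sup_f\big(\E_f|\check\theta-\theta|^2\big)^{1/2}
 +\big(\E_{f_0}\mathcal L^2\;\E_{f_0}|\check\theta-\theta|^2\big)^{1/2}.
\end{equation}
Take $f_0=f_*$ and, for independent uniform signs $\xi_i$,
\[
 r_\xi=r_*+k^{-s-1}\sum_{i=0}^{k-1}\xi_i\,\Pi(\partial)B(\cdot-i/k).
\]
For large $k$ this is a density. The summands have disjoint supports in $[0,1]$, so
$\|e_\gamma(r_\xi-r_*)\|_{H^j}\lesssim k^{j-s}$ for integers $j\ge0$, and by
interpolation also for $j=s$. Thus all these densities belong to $\F_2(s,L)$ for large
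$L$. By \eqref{eq:energy}, $\bar\theta-\theta(f_*)\asymp k^{-2(s-a)}$.

Put $\Gamma_i=k^{-2s-2}\int B^2(\cdot-i/k)/(r_*\star\chi)\lesssim k^{-2s-2p-1}$. With an
independent copy $\xi'$ of $\xi$,
\[
 \E_{f_*}\mathcal L^2=\E\Big(1+\sum_i\xi_i\xi_i'\Gamma_i\Big)^n
 \le\prod_i\cosh(n\Gamma_i)\le\exp(Cn^2k^{-2D}).
\]
The choice $k=\lceil n^{1/D}\rceil$ in \eqref{eq:cri} gives the lower bound
$n^{-4(s-a)/D}$. For (ii) take $k=\lceil(C'n^2/\log n)^{1/(2D)}\rceil$, with $C'$ so
large that $C/C'<\lambda-4(s-a)/D$. The last term of \eqref{eq:cri} is then
$o(k^{-2(s-a)})$, and (ii) follows.

For the bound $1/n$, fix $k$ and $\xi$ such that $r_\xi$ and $r_*$ give different
values of $\theta$. Along the segment joining them, $\theta$ is a nonconstant
polynomial. Let $f_0$ be an interior point where its derivative is nonzero, and put
the prior on the point at parameter distance $n^{-1/2}$ from $f_0$. Then
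$\E_{f_0}\mathcal L^2\le(1+C/n)^n$, and \eqref{eq:cri} gives the bound. For large $L$
this segment lies in $\F_q(s,L)$, so the bound $1/n$ also holds for $q<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $q<2$]
We compare two priors (Tsybakov, 2009, Section 2.7.4). Both place narrow spikes at
random positions far out in the tail, and only the second perturbs their shape. The
parameters are integers $k,M,N$ such that $k':=k/M$ is an integer and $N\le k'$. The
constants in Steps 1 to 3 do not depend on these parameters, and $k$ is large.

\emph{Step 1: the priors.}
Let $\mathcal Iu(z)=\int_0^zu$. Let $\omega$ be a smooth function equal to $1$ on
$(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
\[
 \tilde A:=\Pi_p^{-1}\,\omega(k'\cdot)\,\mathcal I^p\Phi_k,\qquad
 A:=\tilde A-\Phi_{k'}\int\tilde A .
\]
Then $A$ is smooth, is supported in $[0,2/k']$ and has integral zero. On this interval
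$|\mathcal I^j\Phi_k|\lesssim(k')^{1-j}$ for $j\ge1$. Leibniz' rule gives
\begin{equation}\label{eq:A}
 |A|\lesssim(k')^{1-p},\qquad
 \big|\partial^j\big(\Pi(\partial)A-\Phi_k\big)\big|\lesssim k'k^j
 \quad\text{for each fixed }j\ge0 .
\end{equation}
Choose a fixed $\Psi\in C_c^\infty(0,5)$, $\Psi\ge0$, that exceeds
$\|\Pi(\partial)A-\Phi_k\|_\infty/k'$ on $[1,4]$.

For $0\le l<N$ consider the window $[5l/k',5(l+1)/k']$. For $0\le i<M$ let $A_{l,i}$
and $B_{l,i}$ be the translates of $A$ and $B$ by $(5l+1)/k'+i/k$. Independently for
each window, let $u_l=0$ with probability $1/2$, and otherwise
\[
 u_l=A_{l,i}+\xi B_{l,i},\qquad i\text{ uniform on }\{0,\dots,M-1\}.
\]
Here $\xi=0$ under the first prior, and $\xi$ is an independent uniform sign under the
second. Define
\[
 \varrho:=r_*+\frac1N\sum_{l<N}\big(k'\Psi(k'\cdot-5l)+\Pi(\partial)u_l\big).
\]
Each summand is nonnegative and supported in its window, and
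$C_1:=\int\varrho=1+\int\Psi$. Finally put
\[
 \mu:=k^{-s}\sqrt{N/k},\qquad\eta:=\mu^{2+\nu},\qquad
 r:=(1-C_1\eta)r_*+\eta\varrho(\cdot-z_0),
\]
where $e^{\gamma z_0}=\mu^{-1/(q-1)}$. For large $k$, $r$ is a density and its two
parts have disjoint supports.

Since $2+\nu=q/(q-1)$, we have $\eta e^{q\gamma z_0}=1$ and $\eta e^{\gamma z_0}=\mu$.
The first identity gives $\E X^{q\gamma}\lesssim1$. By the second, the shifted part of
$F$ is a translate of $\mu e_\gamma\varrho$. By \eqref{eq:A} and the disjointness of
the windows, $\|e_\gamma\varrho\|_{H^j}^2\lesssim k^{1+2j}/N$ for integers $j\ge0$, and
by interpolation also for $j=s$. Hence both priors are supported in $\F_q(s,L)$ for
large $L$.

\emph{Step 2: the functional.}
Up to a deterministic term common to both priors, $\theta$ is the sum over the windows
of the integrals of $\mu^2|P(-\partial)(e_\gamma\varrho)|^2$. These $N$ terms are
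independent, and each is $\lesssim\mu^2k^{1+2a}/N^2=k^{-2(s-a)}/N$. The terms linear in
$\xi$ have mean zero. So by \eqref{eq:energy} the two prior means of $\theta$ differ by
some $\delta\asymp k^{-2(s-a)}$, while the prior standard deviations are
$\lesssim\delta/\sqrt N$. There is thus a constant $N_0$ such that, for $N\ge N_0$,
$\theta$ is within $\delta/4$ of its mean with probability at least $7/8$ under each
prior.

\emph{Step 3: the distance between the mixtures.}
First let the sample size be Poisson with mean $2n$. The points $\log Y_i-z_0$ then
form a Poisson process with intensity $2n(g_0+\eta N^{-1}\sum_lu_l)$, where $g_0$ is
deterministic and $g_0\ge\eta\,r_*\star\chi\gtrsim\eta$ on $[0,5]$. Under each prior,
the restrictions to the windows and to their complement are independent. The law on
the complement is the same under both.

Fix a window and drop the index $l$. Let $\mathcal L_u$ be the likelihood ratio on
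this window with respect to $u=0$. The exponential formula for Poisson processes gives
\[
 \E_0\mathcal L_u\mathcal L_{u'}=e^{\langle u,u'\rangle},\qquad
 \langle u,u'\rangle:=\frac{2n\eta^2}{N^2}\int\frac{uu'}{g_0}.
\]
Suppose that $\epsilon:=n\eta N^{-2}(k')^{1-2p}\le1$. Then
$\langle A_i,A_i\rangle\lesssim\epsilon$ and
$\langle B_i,B_i\rangle\lesssim\epsilon M^{1-2p}$. The $B_i$ are orthogonal, as their
supports are disjoint.

The likelihood ratio of the first mixture is at least $1/2$, because $u=0$ has prior
probability $1/2$. The $\chi^2$ divergence of the second mixture from the first is
therefore at most twice the second moment of the difference of the two likelihood
ratios. This bound equals
\[
 \frac1{2M^2}\sum_{i,i'}e^{\langle A_i,A_{i'}\rangle}
 \big\{\cosh x\cosh x'\cosh y+\sinh x\sinh x'\sinh y-\cosh x-\cosh x'+1\big\},
\]
where $x=\langle A_i,B_{i'}\rangle$, $x'=\langle B_i,A_{i'}\rangle$ and
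$y=\langle B_i,B_{i'}\rangle$. The expression in braces is
\[
 (\cosh x-1)(\cosh x'-1)+\cosh x\cosh x'(\cosh y-1)+\sinh x\sinh x'\sinh y .
\]
All inner products are bounded, so it is $\lesssim(xx')^2+y^2$ in absolute value. Now
$y=0$ unless $i=i'$, and $(x')^2\lesssim\epsilon M^{1-2p}$. By Bessel's inequality,
$\sum_{i'}x^2\lesssim\epsilon M^{1-2p}$ for each $i$. The divergence on one window is
thus $\lesssim\epsilon^2M^{1-4p}$, and the total divergence is at most
\begin{equation}\label{eq:chi}
 \exp(CN\epsilon^2M^{1-4p})-1 .
\end{equation}

The total variation distance between the mixtures is nondecreasing in the sample
size, and the Poisson sample size is at least $n$ with probability at least $1/2$. So
if \eqref{eq:chi} is at most $1/4$, the distance for sample size $n$ is at most $1/2$.
Consider the test that chooses the prior whose mean of $\theta$ is closer to
$\check\theta$. Its two error probabilities sum to at least $1/2$. By Step 2,
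$\P(|\check\theta-\theta|\ge\delta/4)\ge1/8$ under one of the priors. The minimax risk
is then $\gtrsim k^{-4(s-a)}$.

\emph{Step 4: the parameters.}
First take $k=M^{4p}$ and $N=k'=M^{4p-1}$. Then $NM^{1-4p}=1$ and
$\mu=k^{-s-1/(8p)}$, so
\[
 \epsilon=n\mu^{2+\nu}(k')^{-2p-1}=nk^{-D_1}.
\]
Second, take $M=1$ and $N=N_0$. Then $\mu\asymp k^{-s-1/2}$ and
$\epsilon\asymp nk^{-D_2}$. In case $j\in\{1,2\}$ we can choose $k\asymp n^{1/D_j}$
such that $\epsilon\le1$ and \eqref{eq:chi} is at most $1/4$. This gives the lower
bounds $n^{-4(s-a)/D_1}$ and $n^{-4(s-a)/D_2}$. Together with the bound $1/n$ they
prove (i).
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from
observations with multiplicative measurement errors. \emph{Ann. Inst. H. Poincar\'e
Probab. Statist.} 56, 36--67.

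Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives:
sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation
for density estimation under multiplicative measurement errors. \emph{Electron. J.
Stat.} 15, 3551--3573.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to
nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from
indirect observations. \emph{Ann. Statist.} 35, 1907--1930.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional.
\emph{Ann. Statist.} 33, 2930--2956.

Cai, T. T. and Low, M. G. (2006). Optimal adaptive estimation of a quadratic
functional. \emph{Ann. Statist.} 34, 2298--2325.

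Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by
wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 101--126.

Efromovich, S. and Low, M. G. (1996). On optimal adaptive estimation of a quadratic
functional. \emph{Ann. Statist.} 24, 1106--1125.

Eldar, L. and Mehraban, S. (2018). Approximating the permanent of a random matrix with
vanishing mean. \emph{Proc. 59th IEEE Symposium on Foundations of Computer Science}.

Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square
of a density. \emph{Bernoulli} 14, 47--61.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures.
arXiv:2408.09341.

Johannes, J. and Neubert, B. (2025). Goodness-of-fit testing from observations with
multiplicative measurement error. arXiv:2512.01838.

Johannes, J. and Siebel, M. (2026). Linear functional estimation under multiplicative
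measurement error with unknown error distribution. arXiv:2611.12516.

Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. \emph{Stochastic
Process. Appl.} 126, 3760--3773.

Koehler, F. and Leung, P. K. (2026). Approximating the permanent of a random matrix
with polynomially small mean: zeros and universality. arXiv:2604.01367.

Laurent, B. (2005). Adaptive estimation of a quadratic functional of a density by
model selection. \emph{ESAIM Probab. Stat.} 9, 1--18.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by
model selection. \emph{Ann. Statist.} 28, 1302--1338.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.} 35, 454--466.

Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.

Neubert, B., Comte, F. and Johannes, J. (2024). Quadratic functional estimation from
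observations with multiplicative measurement error. arXiv:2408.06862.

Schluttenhofer, S. and Johannes, J. (2020). Minimax testing and quadratic functional
estimation for circular convolution. arXiv:2004.12714.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and
decreasing density: nonparametric estimation. \emph{Biometrika} 76, 751--761.
\endgroup

\end{document}
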